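# Dual differential geometry of the Gaussian distributions and its 2-parameter deformations by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshizawa and Tanabe introduced a class of dual differential geometries, indexed by $(\beta,\gamma)$, on the nondegenerate multivariate Gaussian distributions. Their main theorems describe the dual connections of the member $(1,1)$ and identify its divergence with the Kullback-Leibler information. We derive the construction and both theorems from one identity, which writes the $(\beta,\gamma)$-divergence as an average of completed squares plus a log-determinant divergence. For $\gamma>0$ and $0\le\beta\le\gamma$, the identity gives positivity, convexity, the Legendre transformation and the metric together. The duality of the connections is then the product rule. Neither Lieb's convexity theorem nor the derivative of a fractional matrix power is needed. The theorem on the connections is not correct as originally printed. We prove it in corrected form on this whole range, and we give the corrected coefficients for the member $(1,1)$.

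*Mathematics Subject Classification.* 53B12, 62B11, 26B25, 15A45.

*Key words and phrases.* Dual affine connections, Legendre transformation, $(\beta,\gamma)$-divergence, Kullback-Leibler information, completing the square.

## §1. Introduction

The geometric study of statistical curvature by Efron [4] led to Amari's theory of dual connections [1]. In that theory a dually flat space is described by two charts and two potentials, which together define a divergence. For the multivariate Gaussian distributions, Skovgaard [14] studied the Fisher metric, Mitchell [10] computed the $\alpha$-connections, and Ohara-Suda-Amari [12] developed the dual geometry of the zero-mean case.

Yoshizawa-Tanabe [15] allowed arbitrary means and considered the potentials

$$\psi=\tfrac12\mu^T\Sigma^{-1}\mu+\tfrac12\log\det\Sigma+\tfrac n2\log(2\pi),\tag{1}$$

$$\phi=\tfrac12\Big(1-\frac\beta\gamma\Big)\mu^T\Sigma^{-1}\mu-\tfrac12\log\det\Sigma-\tfrac n2\log(2\pi e^{1/\gamma}).\tag{2}$$

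They showed that these are Legendre dual in suitable charts depending on $(\beta,\gamma)$ [15, §3]. Their two main theorems concern $(\beta,\gamma)=(1,1)$. The connections given by the third differentials of the potentials are dual [15, Theorem 4.9], and the divergence is the Kullback-Leibler information [15, Theorem 4.10]. The proofs use Lieb's convexity theorem [8], Dunford-Taylor integrals, and expansions of the potentials up to third order.

Parts of this have shorter proofs in the literature. The function $x^TA^{-1}x$ is jointly convex by Kiefer [7] and Lieb-Ruskai [9], and completing a square is a known way to prove such inequalities (see Ruskai [13]). Hansen [6, Proposition 4.3 and Remark 4.6] combined this convexity with an integral representation, which covers $x^TA^{-s}x$ for $0\le s\le1$; see also Carlen [2]. This replaces Lieb's theorem. One must then still check that the Hessian is nondegenerate, differentiate $A^{-s}$ to find the dual chart, and evaluate the conjugate potential. For the member $(1,1)$ one can use the theory of exponential families instead [1, 11], and Datar-Ay [3] verify the duality directly. The charts of the other members, however, are not the natural parameters of the Gaussian family.

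We take the integral representation and the completed square from these works, but we apply them to the divergence itself and keep the exact remainder. The result is the identity (8) below, valid for $\gamma>0$ and $0\le\beta\le\gamma$. Its value on the diagonal gives the dual potential, its sign gives positivity, its first-order term gives the dual chart, and its second-order term gives the metric and strict convexity. Reading the geometry off a divergence is Eguchi's point of view [5]. The simplification is that these separate verifications become one expansion of a square. The two closing steps, a product rule and an expectation of a log-density, are the standard ones [1, 11], and we claim no novelty for them.

Theorem 4.9 of [15] needs three corrections, concerning the admissible vector fields, a factor 2, and the explicit coefficients. Remark 4.1 states them and shows that they are necessary. No result of [15] is used in our proofs.

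Section 2 contains the integral representation. Section 3 proves the identity and constructs the geometries. Section 4 proves the two main theorems.

The notation is as follows.

- $\mathfrak S_n$, $\mathfrak S_n^+$, $\mathfrak S_n^-$: the real symmetric $n\times n$ matrices, and the positive and negative definite ones.
- $\mathfrak N$: the manifold of distributions $N(\mu,\Sigma)$ with $\mu\in\mathbb R^n$, $\Sigma\in\mathfrak S_n^+$.
- $\mathfrak D=\mathbb R^n\times\mathfrak S_n^+$.
- $\langle(a,A),(b,B)\rangle=a^Tb+\operatorname{Tr}(AB)$: the inner product on $\mathbb R^n\times\mathfrak S_n$, with respect to which gradients are taken.
- $Xf$ or $f_X$: the derivative of a scalar, vector or matrix valued function $f$ along $X$.

## §2. A Negative Power of a Symmetric Matrix as an Average of Inverses

**Definition 2.1.** Fix $s\in[0,1]$. For a continuous function $f$ of $\tau\in[0,1]$, put

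$$\mathsf E[f]=\frac{\sin\pi s}{\pi}\int_0^1f(\tau)\,\tau^{s-1}(1-\tau)^{-s}\,d\tau\quad(0<s<1),\qquad \mathsf E[f]=f(s)\quad(s=0,1).$$

For $(\theta,\Theta)\in\mathfrak D$, put

$$M=(1-\tau)I+\tau\Theta,\qquad m=M^{-1}\theta .$$

The matrix $M$ is positive definite, and $m$ is smooth on $[0,1]\times\mathfrak D$. Since $\mathsf E$ is integration against a finite measure on $[0,1]$, we may differentiate under it.

**Lemma 2.1.** *We have*

$$\mathsf E[m]=\Theta^{-s}\theta,\qquad \mathsf E[m^TMm]=\theta^T\Theta^{-s}\theta,\qquad \mathsf E[(1-\tau)m^Tm]=(1-s)\,\theta^T\Theta^{-s}\theta.\tag{3}$$

*Proof.* Diagonalize $\Theta$. It suffices to show, for $t>0$ and $r=1-\tau+\tau t$, that

$$\mathsf E[1/r]=t^{-s},\qquad \mathsf E[(1-\tau)/r^2]=(1-s)t^{-s}.$$

The first formula is clear for $s=0,1$. Otherwise substitute $\lambda=(1-\tau)/\tau$. Then $r=\tau(t+\lambda)$, and the weight $\tau^{s-1}(1-\tau)^{-s}d\tau$ becomes $\tau\lambda^{-s}d\lambda$. Euler's beta integral gives

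$$\mathsf E[1/r]=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{\lambda^{-s}\,d\lambda}{t+\lambda}=t^{-s}.$$

The second formula is the $t$-derivative of $\mathsf E[t/r]=t^{1-s}$. □

## §3. The Two Parameter Class from a Single Identity

From now on $\gamma>0$ and $0\le\beta\le\gamma$. We put $s=\beta/\gamma$ and $c=2^{-(\beta+1)}$. The primal chart of [15] is the diffeomorphism

$$\tilde\Theta=(\theta,\Theta)=\big(\Sigma^{-\frac{\beta+1}2}\mu,\ (2\Sigma)^{-\gamma}\big):\ \mathfrak N\to\mathfrak D .$$

Since $\Theta^{-s}=(2\Sigma)^\beta$, the potentials (1) and (2) read

$$\begin{aligned}\psi&=c\,\theta^T\Theta^{-s}\theta-\tfrac1{2\gamma}\log\det\Theta+\tfrac n2\log\pi,\\ \phi&=c(1-s)\,\theta^T\Theta^{-s}\theta+\tfrac1{2\gamma}\log\det\Theta-\tfrac n2\log\pi-\tfrac n{2\gamma}.\end{aligned}\tag{4}$$

Define a smooth map $\tilde H=(\eta,H):\mathfrak N\to\mathbb R^n\times\mathfrak S_n^-$ by

$$\eta=2c\,\mathsf E[m],\qquad H=-c\,\mathsf E[\tau\,mm^T]-\tfrac1{2\gamma}\Theta^{-1}.\tag{5}$$

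By (3), $\eta=\Sigma^{\frac{\beta-1}2}\mu$. For $0<s<1$, the substitution used in Lemma 2.1 gives

$$H=-\frac{2^{\gamma-1}}{\gamma}\Sigma^\gamma-c\,\frac{\sin\pi s}\pi\int_0^\infty\lambda^{-s}(\Theta+\lambda I)^{-1}\theta\theta^T(\Theta+\lambda I)^{-1}d\lambda.\tag{6}$$

So (5) is the dual map of [15, Lemma 3.3]. With subscripts denoting values at $N_1,N_2\in\mathfrak N$, the $(\beta,\gamma)$-divergence is

$$\operatorname{Div}(N_2,N_1)=\psi_2+\phi_1-\langle\tilde\Theta_2,\tilde H_1\rangle.\tag{7}$$

**Lemma 3.1.** *Let $\kappa_1,\dots,\kappa_n>0$ be the eigenvalues of $\Theta_1^{-1}\Theta_2$. Then*

$$\operatorname{Div}(N_2,N_1)=c\,\mathsf E\big[(m_2-m_1)^TM_2(m_2-m_1)\big]+\frac1{2\gamma}\sum_{i=1}^n(\kappa_i-1-\log\kappa_i).\tag{8}$$

*Proof.* Since $M_2m_2=\theta_2$ and $M_2=(1-\tau)I+\tau\Theta_2$, the square equals

$$m_2^TM_2m_2+(1-\tau)m_1^Tm_1-2\theta_2^Tm_1+\tau\,m_1^T\Theta_2m_1 .$$

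Apply $c\,\mathsf E$, using (3) for the first two terms and (5) for the last two. The result is

$$c\,\theta_2^T\Theta_2^{-s}\theta_2+c(1-s)\,\theta_1^T\Theta_1^{-s}\theta_1-\langle\tilde\Theta_2,\tilde H_1\rangle-\tfrac1{2\gamma}\operatorname{Tr}(\Theta_1^{-1}\Theta_2).$$

Adding $\frac1{2\gamma}\big(\operatorname{Tr}(\Theta_1^{-1}\Theta_2)-n-\log\det\Theta_2+\log\det\Theta_1\big)$ gives (7), by (4). □

**Theorem 3.2.** *Let $\gamma>0$ and $0\le\beta\le\gamma$.*

(i) *$\operatorname{Div}(N_2,N_1)\ge0$, with equality if and only if $N_1=N_2$. In particular, $\psi+\phi=\langle\tilde\Theta,\tilde H\rangle$ on $\mathfrak N$.*

(ii) *As a function of $\tilde\Theta$, the potential $\psi$ is strictly convex. Its gradient is $\tilde H$, and its Hessian is the Riemannian metric*

$$g(X,X)=2c\,\mathsf E[m_X^TMm_X]+\tfrac1{2\gamma}\operatorname{Tr}\big[(\Theta^{-1}\Theta_X)^2\big].\tag{9}$$

(iii) *$\tilde H$ is a diffeomorphism onto an open set $\mathfrak D^*$. As a function of $\tilde H$, the potential $\phi$ has gradient $\tilde\Theta$, and its Hessian is the same metric $g$. Moreover,*

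$$g(Y,Z)=\langle Y\tilde H,Z\tilde\Theta\rangle.\tag{10}$$

*Proof.* (i) Both terms of (8) are nonnegative. The second vanishes exactly when all $\kappa_i=1$, that is, when $\Theta_1=\Theta_2$. In that case the square is $(\theta_2-\theta_1)^TM_1^{-1}(\theta_2-\theta_1)$, so the first term vanishes exactly when $\theta_1=\theta_2$.

(ii) Let $X$ be a tangent vector at $N_1$, and take $\tilde\Theta_2=\tilde\Theta_1+\varepsilon X\tilde\Theta$. Then $m_2-m_1=\varepsilon m_X+O(\varepsilon^2)$ uniformly in $\tau$, and the numbers $\kappa_i-1$ are the eigenvalues of $\varepsilon\,\Theta_1^{-1}\Theta_X$. Substituting $\phi_1=\langle\tilde\Theta_1,\tilde H_1\rangle-\psi_1$ into (7), we can write (8) as

$$\psi_2-\psi_1-\varepsilon\langle X\tilde\Theta,\tilde H_1\rangle=\tfrac12\varepsilon^2g(X,X)+O(\varepsilon^3).$$

This is the Taylor expansion of $\psi$, so it identifies the gradient and the Hessian. If $g(X,X)=0$, the second term of (9) gives $\Theta_X=0$. Then $m_X=M^{-1}\theta_X$, and the first term gives $\theta_X=0$. Thus $g$ is positive definite, and $\psi$ is strictly convex on the convex set $\mathfrak D$.

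(iii) The Hessian is the derivative of the gradient, which is (10). The gradient of a strictly convex function is injective, and here its derivative is invertible. Hence $\tilde H$ is a diffeomorphism onto an open set. Differentiating $\psi+\phi=\langle\tilde\Theta,\tilde H\rangle$ and using $d\psi=\langle d\tilde\Theta,\tilde H\rangle$ gives $d\phi=\langle\tilde\Theta,d\tilde H\rangle$. So $\phi$ has gradient $\tilde\Theta$ and Hessian $\langle Y\tilde\Theta,Z\tilde H\rangle=g(Z,Y)$. □

The next statement identifies the dual domain. It is not needed in Section 4.

**Proposition 3.3.** *If $\beta=\gamma$, then $\mathfrak D^*=\{(\eta,H):H+2^{\beta-1}\eta\eta^T\in\mathfrak S_n^-\}$. If $\beta<\gamma$, then $\mathfrak D^*=\mathbb R^n\times\mathfrak S_n^-$. In both cases $\mathfrak D^*$ is convex and $\phi$ is strictly convex on it.*

*Proof.* For $s=1$, (5) says that $\eta=2c\,\Theta^{-1}\theta$ and $H+2^{\beta-1}\eta\eta^T=-\frac1{2\gamma}\Theta^{-1}$. This gives the stated set. It is convex because it is defined by the convex inequalities $v^THv+2^{\beta-1}(v^T\eta)^2<0$, $v\ne0$.

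For $s<1$, fix $(\eta_0,H_0)$ with $H_0\le-\varepsilon I$, $\varepsilon>0$. Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $\Theta$. From $\theta^T\eta_0\le\frac c2t_1^{-s}|\theta|^2+\frac1{2c}t_1^s|\eta_0|^2$ we get

$$\psi-\langle\tilde\Theta,(\eta_0,H_0)\rangle\ \ge\ \frac c2\,t_1^{-s}|\theta|^2+\sum_i\Big(\varepsilon t_i-\frac{\log t_i}{2\gamma}-\frac{|\eta_0|^2}{2c}t_i^s\Big).$$

Each summand tends to $+\infty$ as $t_i\to0$ or $t_i\to\infty$. So the left side has compact sublevel sets in $\mathfrak D$, and at its minimum $\tilde H=(\eta_0,H_0)$.

Strict convexity of $\phi$ follows from Theorem 3.2 (iii). □

## §4. Dual Connections and the Kullback-Leibler Information

**Definition 4.1.** For vector fields $X,Y$ on $\mathfrak N$, define $\nabla_XY$ and $\nabla^*_XY$ by

$$(\nabla_XY)\tilde H=X(Y\tilde H),\qquad(\nabla^*_XY)\tilde\Theta=X(Y\tilde\Theta).$$

Each connection is ordinary differentiation in a global chart, so both are flat and torsion-free. The following is the first main theorem.

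**Theorem 4.1.** *Let $\gamma>0$ and $0\le\beta\le\gamma$, and let $X,Y,Z$ be vector fields on $\mathfrak N$.*

(i) *If $Z\tilde\Theta$ is constant, then $Xg(Y,Z)=g(\nabla_XY,Z)$.*

(ii) *If $Y\tilde H$ is constant, then $Xg(Y,Z)=g(Y,\nabla^*_XZ)$.*

(iii) *For arbitrary $X,Y,Z$,*

$$Xg(Y,Z)=g(\nabla_XY,Z)+g(Y,\nabla_X^*Z).\tag{11}$$

*Thus $(\mathfrak N,g,\nabla,\nabla^*)$ is dually flat. Moreover, $k\nabla+(1-k)\nabla^*$ and $k\nabla^*+(1-k)\nabla$ are dual for every real $k$.*

*Proof.* The product rule applied to (10) gives

$$Xg(Y,Z)=\langle XY\tilde H,Z\tilde\Theta\rangle+\langle Y\tilde H,XZ\tilde\Theta\rangle,$$

which is (11). The second term vanishes in case (i), and the first in case (ii). For the last assertion, add $k$ times (11) to $1-k$ times (11) with $Y$ and $Z$ interchanged. □

For fields constant in the chart $\tilde\Theta$, (i) says $g(\nabla_XY,Z)=XYZ\psi$. For fields constant in the chart $\tilde H$, (ii) says $g(Y,\nabla^*_XZ)=XYZ\phi$. These are the equations that [15, Lemma 4.6] requires of its two connections, and they determine the connections uniquely.

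We now take $(\beta,\gamma)=(1,1)$. Then $\tau=1$, $c=\frac14$ and $m=2\mu$, so (5) and (9) give

$$\tilde\Theta=\big(\Sigma^{-1}\mu,\tfrac12\Sigma^{-1}\big),\qquad\tilde H=\big(\mu,-\Sigma-\mu\mu^T\big),\tag{12}$$

$$g(X,X)=\mu_X^T\Sigma^{-1}\mu_X+\tfrac12\operatorname{Tr}\big[(\Sigma^{-1}\Sigma_X)^2\big].$$

This is the Fisher metric, and $\nabla$, $\nabla^*$ are the mixture and exponential connections. Their coefficients are known [10]. We include a short derivation because [15] also gives explicit formulas.

**Proposition 4.2.** *For $(\beta,\gamma)=(1,1)$,*

$$(\nabla_XY)\mu=XY\mu,\qquad(\nabla_XY)\Sigma=XY\Sigma+\mu_X\mu_Y^T+\mu_Y\mu_X^T,$$

$$(\nabla^*_XY)f=XYf-\Sigma_X\Sigma^{-1}f_Y-\Sigma_Y\Sigma^{-1}f_X\qquad(f=\mu,\ \Sigma).$$

*Proof.* For any vector field $W$, the operator $L=XY-W$ satisfies

$$L(fh)=(Lf)h+f(Lh)+f_Xh_Y+f_Yh_X.$$

For $W=\nabla_XY$, it annihilates $\mu$ and $\Sigma+\mu\mu^T$, which gives the first line. For $W=\nabla^*_XY$, it annihilates $\Sigma^{-1}$, $\Sigma^{-1}\mu$ and $\Sigma^{-1}\Sigma=I$. Hence, for $f=\mu$ and $f=\Sigma$,

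$$0=\Sigma\,L(\Sigma^{-1}f)=Lf-\Sigma_X\Sigma^{-1}f_Y-\Sigma_Y\Sigma^{-1}f_X.\qquad\square$$

To pass to the dual charts, let $K=\nabla_XY-\nabla^*_XY$. By the proposition,

$$K\mu=\Sigma_X\Sigma^{-1}\mu_Y+\Sigma_Y\Sigma^{-1}\mu_X,\qquad K\Sigma=\mu_X\mu_Y^T+\mu_Y\mu_X^T+\Sigma_X\Sigma^{-1}\Sigma_Y+\Sigma_Y\Sigma^{-1}\Sigma_X .$$

First let $X\tilde\Theta=(a,A)$ and $Y\tilde\Theta=(b,B)$ be constant, so that $\nabla_XY=K$. Put $u=a-A\Theta^{-1}\theta$, $v=b-B\Theta^{-1}\theta$ and $S=\frac12(uv^T+vu^T)$. By (12), $\mu_X=\Sigma u$ and $\Sigma_X=-2\Sigma A\Sigma$, and likewise for $Y$. Also $K\Theta=-2\Theta(K\Sigma)\Theta$ and $K\theta=2\Theta K\mu+2(K\Theta)\mu$. Therefore

$$(\nabla_XY)\tilde\Theta=-\big(A\Theta^{-1}b+B\Theta^{-1}a+S\Theta^{-1}\theta,\ \ A\Theta^{-1}B+B\Theta^{-1}A+S\big).\tag{13}$$

Next let $X\tilde H=(a,A)$ and $Y\tilde H=(b,B)$ be constant, so that $\nabla^*_XY=-K$. Put $U=-\Sigma_X=A+a\eta^T+\eta a^T$, $V=-\Sigma_Y=B+b\eta^T+\eta b^T$ and $y=U\Sigma^{-1}b+V\Sigma^{-1}a$. Then (12) gives

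$$(\nabla^*_XY)\tilde H=\big(y,\ \ ab^T+ba^T+U\Sigma^{-1}V+V\Sigma^{-1}U-y\eta^T-\eta y^T\big).\tag{14}$$

The second main theorem is the following.

**Theorem 4.3.** *Let $(\beta,\gamma)=(1,1)$, and let $p_i$ be the density of $N_i\in\mathfrak N$. Then*

$$\operatorname{Div}(N_2,N_1)=\int_{\mathbb R^n}p_1(x)\log\frac{p_1(x)}{p_2(x)}\,dx .$$

*Proof.* By (1) and (12), $\log p_i(x)=\langle\tilde\Theta_i,(x,-xx^T)\rangle-\psi_i$, and the mean of $(x,-xx^T)$ under $p_1$ is $\tilde H_1$. So the integral equals

$$\big(\langle\tilde\Theta_1,\tilde H_1\rangle-\psi_1\big)-\langle\tilde\Theta_2,\tilde H_1\rangle+\psi_2.$$

The bracket is $\phi_1$ by Theorem 3.2 (i), and we obtain (7). □

**Remark 4.1.** The printed form of [15, Theorem 4.9] differs from ours in three respects.

(a) Its parts (i) and (ii) are stated for all vector fields. No connection can satisfy this. Replacing $Z$ by $fZ$ in (i) produces the extra term $(Xf)g(Y,Z)$ on the left side only, and the same happens with $Y$ in (ii). The computations in [15] use constant increments, a case which Theorem 4.1 covers.

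(b) Its part (iii) multiplies both connections by 2, but twice a connection violates the Leibniz rule. If the factor is dropped, the assertion is (11). If it means doubling the Christoffel symbols of $\nabla$ in the chart $\tilde\Theta$ and those of $\nabla^*$ in the chart $\tilde H$, the assertion is the case $k=2$ of Theorem 4.1 (iii). Both readings are therefore proved.

(c) The coefficients displayed in [15, Lemma 4.6] do not satisfy the equations of that lemma, and should be replaced by (13) and (14). The printed $\nabla$ lacks the terms containing $S$. For $n=1$ it gives $\nabla_{\partial_\theta}\partial_\theta=0$, although $\partial_\theta^2\partial_\Theta\psi=-1/(2\Theta^2)\ne0$. Likewise, for $n=1$ the $H$-component of $\nabla^*_{\partial_\eta}\partial_\eta$ is $2$ by (14), whereas the printed value is $2-8\eta^2/(H+\eta^2)$.

**Remark 4.2.** In [15] the member $(0,\frac12)$ is identified with Skovgaard's Riemannian geometry. We do not assert this, since the metrics differ. For $n=1$, (9) gives the flat metric $d\theta^2+(d\log\Theta)^2$, whereas the Fisher metric has curvature $-\frac12$. Skovgaard's metric is that of the member $(1,1)$.
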